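\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\J}{\mathcal{J}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Evolutions of Critical Points of General Nonconvex Rods:\\ Continuum Limit and Learning from Motion Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

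\begin{document}
\maketitle

\begin{abstract}
We determine the quasi-static evolution of an elastic rod with a general nonconvex energy density, started at a random equilibrium. The rod is approximated by a viscous chain of springs. As the number of springs diverges and the viscosity vanishes, at arbitrary relative rates, the chain converges to a unique and explicit rate-independent hysteresis law. The energy may have any number of wells, and the friction may be external, internal, or both. The initial equilibrium must be reachable by slow loading from a strongly compressed state. We show that otherwise the limit can depend on the type of friction. The convergence is stable under uniform perturbations of the stress--strain relation. We then prove that the displacements recorded in one experiment, without any force measurement, determine this relation on the visited strains up to an affine change of the stress. Simulations with the learned energy converge to the true evolution, across phase changes, for every experiment whose history stays within those strains.
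\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Evolutions of critical points of a nonconvex rod}

A mechanical system that relaxes much faster than it is loaded is almost always observed in equilibrium. When its energy $E$ is not convex there are many equilibria, and a standard way to select one is to let $\eps\to0$ in
\begin{equation}\label{e.gf}
\eps\dot x(t)=-\nabla_xE(t,x(t))+u,\qquad x(0)=x_0 .
\end{equation}
In finite dimension this limit was studied by Zanini \cite{Z} and by Agostiniani and Rossi \cite{AR}. Almi, Fornasier and Huber \cite{AFH} proposed to draw $x_0$ at random and to take the load $u=\nabla_xE(0,x_0)$ that makes it an equilibrium. They obtained a mean-field limit along subsequences and used it to learn $E$ from observed evolutions. Their application is the elastic rod, with energy
\begin{equation}\label{e.rod}
\int_0^1a(y'(r))\di r
\end{equation}
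and prescribed displacements $f_1(t),f_2(t)$ of its ends. Since their theory is finite dimensional, they replace the rod by a fixed number of springs. The rod itself also lies outside the later theories. The state space in \cite{AFKS} is locally compact, and the energy in \cite{ARS} is $\lambda$-convex with compact sublevels. For nonconvex $a$, the functional \eqref{e.rod} is not $\lambda$-convex in $L^2$ and has no compact sublevels in $H^1$.

In this paper we pass from the springs to the rod. Let $\phi:=a'$ and $h:=1/n$. Consider nodes $x_0,\dots,x_n$, with strains $z_i:=(x_i-x_{i-1})/h$ and initial strains $\omega_i:=z_i(0)$, which move according to
\begin{equation}\label{e.chain}
\left\{\begin{aligned}
&\eps\dot x_i=\frac{v_{i+1}-v_i}{h}\quad(0<i<n),\qquad \dot x_0=\dot f_1,\quad\dot x_n=\dot f_2,\\
&v_i=q_i+\tau\dot z_i,\qquad q_i=\phi(z_i)-\phi(\omega_i).
\end{aligned}\right.
\end{equation}
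Here $\eps\ge0$ is an external and $\tau\ge0$ an internal viscosity, with $\eps+\tau>0$. For $\tau=0$ this is, up to scaling, the system \eqref{e.gf} for the discrete rod of \cite[Section 5]{AFH}. For $\eps=0$ it is a Kelvin--Voigt chain with the quenched bias $\phi(\omega_i)$.

That chains of bistable springs behave plastically goes back to \cite{MV,PT}. The closest rigorous result is due to Mielke and Truskinovsky \cite{MT}, who derived rate-independent plasticity from the Kelvin--Voigt chain and recognized the regularizing role of the disorder. Their convergence theorem concerns a piecewise quadratic double well, ordered initial states, and a viscosity that vanishes fast enough with $n$. For $\tau=0$ the strains solve a forward--backward diffusion equation on a lattice. Helmers and Herrmann \cite{HH} obtained its hysteretic limit for fixed $\eps$, a trilinear $\phi$ and a single phase interface. In our problem the diffusivity $1/\eps$ diverges and the number of interfaces may be of order $n$. Moreover, each snapping spring changes the stress of its neighbours by an amount of order one, which may make them snap in turn.

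The following is a special case of our main result, Theorem \ref{t.main}.

\begin{theorem}\label{t.intro}
Let $\phi$ be a polynomial or a Lipschitz function, with $\phi(z)\to\pm\infty$ as $z\to\pm\infty$. Let the $\omega_i$ be drawn independently from a compactly supported law $\mu$ such that $\phi_\#\mu$ has no atoms, and let $\mu$ be accessible (Definition \ref{d.acc}). Then almost surely, as $n\to\infty$ and $\eps,\tau\to0$ at arbitrary rates,
\[
\frac1n\sum_{i=1}^n\delta_{(\omega_i,z_i(t))}\longrightarrow(\id,Z(t))_\#\mu\qquad\text{uniformly in }t\in[0,T].
\]
Here $Z$ is the unique evolution of equilibria with the prescribed length in which no spring crosses a barrier that the stress has not reached (Definition \ref{d.hyst}).
\end{theorem}

\subsection{Learning the energy from the motion}

The final aim of \cite{AFH} is to predict new evolutions with a learned energy. Two obstacles remain there. The error bound in \cite[Section 4.3]{AFH} contains a factor that grows exponentially in $1/\eps$. In addition, the loads $u=\nabla_xE(0,x_0)$ are part of the data, although they depend on the unknown energy. For the rod we remove both obstacles. The paper proceeds in five steps.

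\medskip\noindent{\bf 1. The hysteresis law.} Theorem \ref{t.wp} constructs the limit evolution explicitly and proves that it is unique. It is described by a nested family of loops, one for each turning point of the loading that is still remembered.

\smallskip\noindent{\bf 2. The joint limit.} Theorem \ref{t.main} proves convergence of the whole sequence, also when $\phi$ varies with $n$. It covers arbitrary initial equilibria, stable or not, from a time at which the rod is saturated. The key is Proposition \ref{p.step}: a chain that is confined on one side of a loop is also confined on the other side. Iterating it from the outer loops to the inner ones identifies the limit without resolving any individual snap.

\smallskip\noindent{\bf 3. The energy balance.} Theorem \ref{t.energy} computes the limit of the viscous dissipation. For the balanced viscosity solutions of \cite{AR,ARS} the dissipation is concentrated on jumps. For the rod it is absolutely continuous in time.

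\smallskip\noindent{\bf 4. Learning and prediction.} Theorem \ref{t.learn} recovers $\phi$ on the visited strains from the displacements of a single experiment, by a convex quadratic problem. Corollary \ref{c.pred} shows that the data-driven evolutions converge to the true ones, with no relation between the amount of data and the mesh or viscosity of the simulation.

\smallskip\noindent{\bf 5. The role of the hypotheses.} Section \ref{s.ex} shows that neither accessibility nor the absence of atoms can be dropped from Theorem \ref{t.main}.

\medskip
The entropy inequalities that we use were introduced by Novick-Cohen and Pego \cite{NP} and by Plotnikov \cite{P}; see \cite{HH} for the lattice. Memory sequences are classical in the theory of hysteresis \cite{BS}. Return-point memory is usually derived from a comparison principle \cite{S}, which \eqref{e.chain} lacks. It was found without such a principle in \cite{DDN}, for antiferromagnetic spin chains started from saturation. On the inverse side, \cite{CO} identifies material laws from boundary data of energy minimizers, which reveal only the relaxed energy, and \cite{WS} recovers a constitutive function in a structured class, up to scale, from equilibrium positions. Our convergence results are qualitative: we do not prove rates.

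\medskip\noindent{\bf Notation.} We write $\phi_\omega:=\phi-\phi(\omega)$ and $\av{Z}:=\int Z\di\mu$. Relations between functions of $\omega$ are meant $\mu$-a.e., and the argument $\omega$ is often omitted. The interval $[\alpha,\beta]$ is empty if $\alpha>\beta$. Push-forwards are denoted by $\#$, and $W_1$ is the $1$-Wasserstein distance. Constants $C$ do not depend on $n,\eps,\tau$.

\section{Hysteretic evolutions of critical points}

\subsection{Main assumptions and definitions}

We assume throughout:
\begin{itemize}
\item[(A1)] $\phi$ is locally Lipschitz, and $|\phi'|\le\Lambda(1+|\phi|)$ a.e.\ for some $\Lambda>0$;
\item[(A2)] $\phi(z)\to\pm\infty$ as $z\to\pm\infty$;
\item[(A3)] $\mu$ is a compactly supported probability measure on $\R$, and $\phi_\#\mu$ has no atoms.
\end{itemize}
No restriction is placed on the number, shape or degeneracy of the wells.

We label the springs by their initial strain. An \emph{equilibrium} with \emph{stress} $\sigma\in\R$ is a function $Z\in L^\infty(\mu)$ with $\phi_\omega(Z(\omega))=\sigma$. Its \emph{length} is $\av Z$. The initial state $\id$ is an equilibrium with stress $0$.

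\begin{definition}\label{d.hyst}
Let $\ell$ be continuous on a compact interval. A \emph{hysteretic evolution} with length $\ell$ is a family of equilibria $Z(t)$ with continuous stress $\sigma(t)$, such that $\av{Z(t)}=\ell(t)$ and, for all $s<t$,
\begin{equation}\label{e.barrier}
\phi_\omega\le\max_{[s,t]}\sigma\ \text{ on }[Z(s),Z(t)],\qquad
\phi_\omega\ge\min_{[s,t]}\sigma\ \text{ on }[Z(t),Z(s)].
\end{equation}
\end{definition}

\begin{definition}\label{d.acc}
An equilibrium $Z$ with stress $\sigma$ is \emph{saturated} if $\phi_\omega\le\sigma$ on $(-\infty,Z]$. The law $\mu$ is \emph{accessible} if some hysteretic evolution on $[-1,0]$ leads from a saturated equilibrium to $\id$.
\end{definition}

\begin{remark}\label{r.acc}
If $\phi$ is increasing to the left of $\max\supp\mu$, then $\id$ is saturated and $\mu$ is accessible. This is the case of a rod that starts in its first phase.

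For a second example let $a$ be a double well, that is, let $\phi$ be strictly increasing on $(-\infty,\alpha]$ and on $[\beta,\infty)$, and strictly decreasing in between. Suppose that $\mu$ is concentrated on these two half-lines and is ordered: for some $\theta\le\phi(\alpha)$, we have $\phi(\omega)\le\theta$ on the first and $\phi(\omega)\ge\theta$ on the second. Then $\id$ is reached from the saturated equilibrium with stress $\phi(\alpha)-\theta$ by lowering the stress to $0$.

By reflection, all results also hold with saturation from the right.
\end{remark}

\subsection{Existence and uniqueness}

\begin{theorem}\label{t.wp}
For every $\ell\in C([t_0,T])$ there is exactly one hysteretic evolution $Z$ with length $\ell$ such that $Z(t_0)$ is saturated. It has the following properties:
\begin{itemize}
\item[(a)] $Z$ is bounded in $L^\infty(\mu)$, and for all $s<t$ there is $r\in[s,t]$ with
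\[
\|Z(t)-Z(s)\|_{L^1(\mu)}\le|\ell(r)-\ell(s)|+|\ell(t)-\ell(r)|;
\]
\item[(b)] if $\ell$ is nondecreasing on $[s,t]$, then $Z(s)\le Z(t)$ and $\max_{[Z(s),Z(t)]}\phi_\omega=\sigma(t)$;
\item[(c)] a hysteretic evolution on $[t_*,T]\subset[t_0,T]$ with length $\ell$ that agrees with $Z$ at $t_*$ agrees with $Z$ on $[t_*,T]$.
\end{itemize}
\end{theorem}

If $\mu$ is accessible and $\ell\in C([0,T])$ satisfies $\ell(0)=\av\id$, we extend $\ell$ to $[-1,0]$ by the length of the evolution in Definition \ref{d.acc}. The theorem then gives a unique hysteretic evolution on $[0,T]$ with $Z(0)=\id$.

The proof needs two lemmas. The first is the only place where the absence of atoms enters the construction.

\begin{lemma}\label{l.ext}
Let $p\in\R$. For $\mu$-a.e.\ $\omega$, the function $\phi_\omega$ has no local maximum or minimum, strict or not, with value $p$.
\end{lemma}

\begin{proof}
Every local extreme value of $\phi$ is its maximum or minimum over a closed interval with rational endpoints. These values form a countable set, and by (A3) the number $p+\phi(\omega)$ avoids it for a.e.\ $\omega$.
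\end{proof}

A pair of equilibria $A\le B$ with stresses $m\le M$ is called a \emph{loop} if $m\le\phi_\omega\le M$ on $[A,B]$. We allow $A\equiv m=-\infty$ and $B\equiv M=+\infty$. Thus $B$ is saturated exactly when $(-\infty,B)$ is a loop. By Lemma \ref{l.ext},
\begin{equation}\label{e.strict}
m<\phi_\omega<M\quad\text{on }(A,B).
\end{equation}
In particular, either $m=M$ and $A=B$, or $m<M$ and $A<B$.

\begin{lemma}\label{l.loop}
Let $(A,B)$ be a loop and let $\lambda\in[\av A,\av B]$ be finite. Among the equilibria of length $\lambda$ between $A$ and $B$, there is exactly one $U$ such that $(A,U)$ is a loop, and exactly one $D$ such that $(D,B)$ is a loop. Both are nondecreasing in $\lambda$.
\end{lemma}

\begin{proof}
By symmetry we consider only $U$, and we may assume $m<M$. For finite $p\in[m,M]$ let $U_p(\omega)$ be the first point of $[A,B]$ at which $\phi_\omega=p$. This is a measurable function, bounded by (A2), and $(A,U_p)$ is a loop. By \eqref{e.strict}, every loop $(A,U)$ with $U\le B$ is of this form.

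The map $p\mapsto U_p(\omega)$ is strictly increasing and left-continuous. Suppose that it is not right-continuous at some $p<M$. Then $\phi_\omega\le p$ on an interval that starts at $A$ and extends beyond $U_p$. If $p>m$, this makes $U_p$ a local maximum point. If $p=m$, it makes $\phi_\omega$ equal to $m$ on an interval. For each fixed $p$, Lemma \ref{l.ext} excludes both cases for a.e.\ $\omega$. By dominated convergence, $p\mapsto\av{U_p}$ is continuous and strictly increasing. It runs from $\av A$ to $\av B$, by (A2) if an endpoint is infinite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.wp}]
\emph{Construction.} Fix $t\in[t_0,T]$. For $k\ge0$ let $t_{k+1}$ be the last point at which $\ell|_{[t_k,t]}$ attains its maximum if $k$ is even, and its minimum if $k$ is odd. Set $Z_{-1}:=+\infty$ and $Z_0:=-\infty$. By Lemma \ref{l.loop}, there is a unique equilibrium $Z_{k+1}$ of length $\ell(t_{k+1})$ that lies between $Z_k$ and $Z_{k-1}$ and forms a loop with $Z_k$. Then
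\begin{equation}\label{e.nested}
Z_0\le Z_2\le Z_4\le\dots\le Z_5\le Z_3\le Z_1 .
\end{equation}
The sequence $t_k$ is nondecreasing, so $\ell(t_k)$ converges. Its limit is $\ell(t)$, because $\ell(t_{2j})\le\ell(t)\le\ell(t_{2j+1})$ for $j\ge1$. Hence $Z_k$ converges a.e.\ and in $L^1(\mu)$ to an equilibrium of length $\ell(t)$. We call it $Z(t)$, and its stress $\sigma(t)$. In particular $Z(t_0)$ is the unique saturated equilibrium of length $\ell(t_0)$.

If $s\in[t_k,t]$, the construction for $s$ begins with the same $t_0,\dots,t_k$ and $Z_0,\dots,Z_k$. Its next length lies between $\av{Z_k}$ and $\av{Z_{k+1}}$. The monotonicity in Lemma \ref{l.loop} shows that
\begin{equation}\label{e.between}
Z(s)\text{ lies between $Z_k$ and $Z_{k+1}$ for all }s\in[t_k,t].
\end{equation}
Comparing lengths, we get $Z(t_k)=Z_k$ for $k\ge1$.

\emph{Proof of \eqref{e.barrier}, (a) and (b).} By (A2), an equilibrium with large $|\sigma|$ has large $|\av Z|$. So $\sigma$ is bounded, and hence so is $Z$. Let $s<t$. If $t_k\le s$ for all $k$, then $Z(s)=Z(t)$ by \eqref{e.between}, and there is nothing to prove. Otherwise $t_k\le s<t_{k+1}$ for some $k$. Suppose that $k$ is even, the other case being symmetric. Then
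\[
Z_k\le Z(s)\le Z_{k+1},\qquad Z_{k+2}\le Z(t)\le Z_{k+1}.
\]
This gives (a) with $r=t_{k+1}$. It follows that $\sigma=\av{\phi_\omega(Z)}$ is continuous. Moreover $[Z(s),Z(t)]\subset[Z_k,Z_{k+1}]$, where $\phi_\omega\le\sigma(t_{k+1})$, and $[Z(t),Z(s)]\subset[Z_{k+2},Z_{k+1}]$, where $\phi_\omega\ge\sigma(t_{k+2})$. Both times belong to $[s,t]$, so \eqref{e.barrier} holds.

Let $\ell$ be nondecreasing on $[s,t]$. Then (a) reads $\av{|Z(t)-Z(s)|}\le\av{Z(t)-Z(s)}$, so $Z(s)\le Z(t)$. For either parity of $k$, the upper bound just found for $\phi_\omega$ is $\sigma(t_j)$ with $j$ odd and $t_j\in[s,t]$. As $t_j$ is a last maximum point, $t_j=t$. This proves (b).

\emph{Proof of (c) and of uniqueness.} Let $Z'$ be as in (c), with stress $\sigma'$. Fix $t\ge t_*$ and put $s_k:=\max\{t_k,t_*\}$. We show by induction that $Z'$ lies between $Z_k$ and $Z_{k+1}$ on $[s_k,t]$. This gives $Z'(t)=Z(t)$.

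Let $k$ be even, the other case being symmetric. We know that $Z'\ge Z_k$ on $[s_k,t]$, by the previous step or because $k=0$. Also $\ell\le\av{Z_{k+1}}$ on this interval. If $Z_k=Z_{k+1}$ we are done, so let $Z_k<Z_{k+1}$. We have $Z'(s_k)\le Z_{k+1}$. Indeed, for $t_k\le t_*$ this is \eqref{e.between}, and for $t_k>t_*$ a comparison of lengths gives $Z'(t_k)=Z_k$.

Let $M$ be the stress of $Z_{k+1}$ and let $r\in[s_k,t]$. If $\sigma'(r)>M$, then $Z'(r)>Z_{k+1}$, which contradicts the bound on $\ell$. So $\sigma'\le M$ on $[s_k,t]$. By \eqref{e.barrier} and the loop property, $\phi_\omega\le M$ on $[Z_k,Z'(r)]$. Wherever $Z'(r)>Z_{k+1}$, the point $Z_{k+1}$ is therefore a local maximum point with value $M$. By Lemma \ref{l.ext} this happens only on a null set.
\end{proof}

\section{Mean-field limit of the chain}

Fix $f_1,f_2\in C^1([0,T])$ with $f_1(0)=f_2(0)=0$, and set $\ell:=\av\id+f_2-f_1$ on $[0,T]$. We consider the chains \eqref{e.chain} with data $\phi^n,\eps_n,\tau_n,\omega^n_i$ such that:
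\begin{itemize}
\item[(B1)] each $\phi^n$ satisfies (A1) with the same $\Lambda$, and $\phi^n\to\phi$ uniformly on $\R$;
\item[(B2)] $\eps_n,\tau_n\in[0,1]$ and $0<\eps_n+\tau_n\to0$;
\item[(B3)] the $\omega^n_i$ are uniformly bounded, and $h\sum_i\delta_{\omega^n_i}\to\mu$ narrowly.
\end{itemize}
Condition (B3) holds almost surely for independent samples of $\mu$. It says nothing about the arrangement of the springs along the chain. The number of springs need not be the index of the sequence; it only has to diverge. We usually drop the index $n$, and we write
\[
\eta^n_t:=h\sum_{i=1}^n\delta_{(\omega_i,z_i(t))},\qquad\bar q(t):=h\sum_{i=1}^nq_i(t).
\]
Note that $\int z\di\eta^n_t=\ell(t)+o(1)$, uniformly in $t$.

\subsection{Estimates for positive viscosity}

The matrix multiplying $(\dot x_1,\dots,\dot x_{n-1})$ in \eqref{e.chain} is positive definite. So the system has a unique maximal $C^1$ solution, which is global by the next lemma. In this subsection $\phi$ stands for $\phi^n$, and $L:=\max\{\|\dot f_1\|_\infty,\|\dot f_2\|_\infty\}$.

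\begin{lemma}\label{l.bound}
The strains $z_i(t)$ are bounded uniformly in $i$, $t$ and $n$.
\end{lemma}

\begin{proof}
By symmetry we prove only the upper bound. Let $K:=2L+1$ and $c_j:=L(2jh-1)$ for $0\le j\le n$. Define $w_1:=L$ and $w_{j+1}:=w_j+hc_j$ for $0<j<n$, so that $0\le w_j\le2L$. Choose $P$, independent of $n$ and $i$, with $|\phi(\omega_i)|\le P$ and $\phi_{\omega_i}<P$ on $(-\infty,\omega_i]$. Let $M$ solve
\[
\dot M=K\Lambda(1+P+2L+M),\qquad M(0)=P,
\]
and let $b_i(t)$ be the smallest root of $\phi_{\omega_i}=M(t)+\eps w_i$. The functions $b_i$ are uniformly bounded, increasing and left-continuous, and $b_i(0)>\omega_i$. Since $|\phi(b_i(t))|\le P+2L+M(t)$, (A1) gives
\[
\liminf_{s\uparrow t}\frac{b_i(t)-b_i(s)}{t-s}\ge K .
\]

We claim that $z_i<b_i$ for all $i$ and all times. Otherwise, as the $b_i$ are lower semicontinuous, there is a first time $t>0$ at which this fails for some $i$. At that time $z_j\le b_j$ for all $j$, with equality for $j=i$. Hence $q_j\le M+\eps w_j$ for all $j$, with equality for $j=i$, and $\dot z_i\ge K$.

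Let $j$ maximize $v_j-\eps w_j$, choosing $j=i$ if $\tau=0$. Then $\dot z_j\ge K$, because for $\tau>0$
\[
\tau\dot z_j=v_j-q_j\ge v_j-\eps w_j-M\ge v_i-\eps w_i-M=\tau\dot z_i .
\]
If $\eps>0$, maximality and the boundary conditions give $\dot x_j\le c_j$ and $\dot x_{j-1}\ge c_{j-1}$. Thus $\dot z_j\le2L<K$, a contradiction. If $\eps=0$, every $j$ is a maximizer, and $K\le h\sum_j\dot z_j=\dot f_2-\dot f_1\le2L$ is again a contradiction.
\end{proof}

Let $g\colon\R\to\R$ be continuous and nondecreasing, and set $G^n(\omega,z):=\int_\omega^zg(\phi^n_\omega(\zeta))\di\zeta$. Summation by parts gives the entropy identity
\begin{equation}\label{e.entropy}
\begin{split}
\frac{\mathrm d}{\mathrm dt}\int G^n\di\eta^n_t&+\sum_{i=1}^{n-1}\big(g(v_{i+1})-g(v_i)\big)\dot x_i+h\sum_{i=1}^n\big(g(v_i)-g(q_i)\big)\dot z_i\\
&=g(v_n)\dot f_2-g(v_1)\dot f_1 .
\end{split}
\end{equation}
Every term of the two sums is nonnegative, since $v_{i+1}-v_i=\eps h\dot x_i$ and $v_i-q_i=\tau\dot z_i$. For $g=\id$ the sums add up to the dissipation rate
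\[
d_n:=\eps h\sum_{i=1}^{n-1}\dot x_i^2+\tau h\sum_{i=1}^n\dot z_i^2 .
\]

\begin{lemma}\label{l.stress}
We have $\int_0^Td_n\di t\le C$ and
\begin{equation}\label{e.stress}
\int_0^T\Big(\max_i|v_i-\bar q|^2+h\sum_i|q_i-\bar q|^2\Big)\di t\le C(\eps+\tau).
\end{equation}
\end{lemma}

\begin{proof}
The mean of the $v_i$ is $\bar q+\tau\dot\ell$, and their oscillation is at most $\eps h\sum_{0<i<n}|\dot x_i|\le\sqrt{\eps d_n}$. Hence
\[
\max_i|v_i-\bar q|\le\sqrt{\eps d_n}+2L\tau,\qquad h\sum_i|v_i-q_i|^2\le\tau d_n .
\]
By Lemma \ref{l.bound}, the right-hand side of \eqref{e.entropy} with $g=\id$ is at most $C+d_n/2$. Integration in time bounds $\int d_n$, and \eqref{e.stress} follows.
\end{proof}

\subsection{The joint continuum and quasi-static limit}

We say that the rod is \emph{saturated at time} $t_*\in(0,T)$ if there is $M\in\R$ such that $\phi_\omega=M$ has exactly one root $B(\omega)$ for $\mu$-a.e.\ $\omega$, and $\av B=\ell(t_*)$. If $\phi$ is strictly increasing outside a bounded interval, this holds whenever $|\ell(t_*)|$ is large enough.

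\begin{theorem}\label{t.main}
Assume (A1)--(A3), (B1)--(B3), and one of the following:
\begin{itemize}
\item[(a)] $\mu$ is accessible, $t_*=0$, and $Z$ is the hysteretic evolution with length $\ell$ and $Z(0)=\id$;
\item[(b)] the rod is saturated at time $t_*$, and $Z$ is the hysteretic evolution on $[t_*,T]$ with length $\ell$ and $Z(t_*)=B$.
\end{itemize}
Set $\eta_t:=(\id,Z(t))_\#\mu$. Then
\[
\lim_{n\to\infty}\ \sup_{t\in[t_*,T]}W_1(\eta^n_t,\eta_t)=0 .
\]
In particular, $\bar q\to\sigma$ uniformly on $[t_*,T]$.
\end{theorem}

Let $I_n\subset[0,T]$ be compact intervals. By Lemma \ref{l.bound}, every sequence $\eta^n_{r^n}$ with $r^n\in I_n$ is relatively compact, and its limit points have first marginal $\mu$. We say that the chain \emph{stays above $A$ on $I_n$} if all these limit points are concentrated on $\{z\ge A(\omega)\}$. Staying below is defined in the same way.

\begin{proposition}\label{p.step}
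Let $(A,B)$ be a loop with $B$ finite, and let $I_n=[s^n,t^n]$. Assume that
\begin{itemize}
\item[(i)] the chain stays above $A$ on $I_n$;
\item[(ii)] the chain stays below $B$ on $\{s^n\}$;
\item[(iii)] $\limsup_n\max_{I_n}\ell\le\av B$.
\end{itemize}
Then the chain stays below $B$ on $I_n$. The symmetric statement, with above and below exchanged, also holds.
\end{proposition}

\begin{proof}
If $A=B$, the conclusion follows from (i) and (iii). Let $A<B$, let $M$ be the stress of $B$, and fix $M'>M$.

There is $c>0$ such that, for large $n$ and all $t\in I_n$, at least $cn$ indices satisfy $q_i(t)<M'$. Otherwise some limit point would be concentrated on $\{\phi_\omega(z)\ge M'\}$. By (i) and the loop property it would be concentrated on $\{z>B(\omega)\}$, which contradicts (iii). Therefore
\[
c\,\big((\bar q-M')^+\big)^2\le h\sum_i|q_i-\bar q|^2\quad\text{on }I_n .
\]
Using \eqref{e.stress} and then letting $M'\downarrow M$, we obtain
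\begin{equation}\label{e.noflux}
\int_{I_n}\max_i(v_i-M)^+\di t\longrightarrow0 .
\end{equation}

Take $g:=(\,\cdot-M)^+$ in \eqref{e.entropy}. The functions $G^n$ converge locally uniformly to the continuous function $G(\omega,z):=\int_\omega^z(\phi_\omega-M)^+\di\zeta$. Let $\eta'$ be a limit point of $\eta^n_{r^n}$, with $r^n\in I_n$. Along a further subsequence, $\eta^n_{s^n}$ converges to some $\eta''$. We integrate \eqref{e.entropy} over $[s^n,r^n]$ and use \eqref{e.noflux} to get $\int G\di\eta'\le\int G\di\eta''$. Both measures have first marginal $\mu$, so we may replace $G$ by
\[
H(\omega,z):=G(\omega,z)-G(\omega,B(\omega))=\int_{B(\omega)}^z(\phi_\omega-M)^+\di\zeta .
\]
This function vanishes for $z\in[A,B]$. For a.e.\ $\omega$ it is positive at every $z>B$, since otherwise $B$ would be a local maximum point of $\phi_\omega$ with value $M$. By (i) and (ii), $\int H\di\eta''=0$. By (i), $H\ge0$ holds $\eta'$-a.e. Hence $\eta'(\{z>B(\omega)\})=0$.
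\end{proof}

Assumption (i) matters because $H$ may be negative to the left of $A$. Springs that fall back over a high barrier could then compensate for springs that pass beyond $B$. The nested loops \eqref{e.nested} allow us to exclude this one level at a time.

\begin{proof}[Proof of Theorem \ref{t.main}]
In both cases $Z$ is given by Theorem \ref{t.wp}, with $t_0=-1$ in case (a) and $t_0=t_*$ in case (b).

We first find times $t^n_*\le t_*$ with $t^n_*\to t_*$ and $\eta^n_{t^n_*}\to\eta_{t_*}$. In case (a) take $t^n_*=0$. In case (b), \eqref{e.stress} gives $t^n_*\in[t_*-\sqrt{\eps+\tau},t_*]$ at which $h\sum_i|q_i-\bar q|^2\to0$. Every limit point of $\eta^n_{t^n_*}$ is then concentrated on $\{\phi_\omega(z)=p\}$ for some $p\in\R$, and has mean strain $\av B$. By (A2) and the uniqueness of the root, $z-B(\omega)$ has the sign of $\phi_\omega(z)-M$. So $p=M$, and the limit point is $\eta_{t_*}$.

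The curve $t\mapsto\eta_t$ is continuous by Theorem \ref{t.wp}(a). It is therefore enough to show that $\eta^n_{t^n}\to\eta_t$ whenever $t^n\to t$ in $[t_*,T]$ along a subsequence. Let $t_k$ and $Z_k$ be the sequences constructed for $t$ in the proof of Theorem \ref{t.wp}. Set
\[
s^n_k:=t^n_*\ \text{ if }t_k\le t_*,\qquad s^n_k:=\min\{t_k,t^n\}\ \text{ if }t_k>t_* .
\]
These times are nondecreasing in $k$ and tend to $\max\{t_k,t_*\}$ as $n\to\infty$. We claim that, for each $k\ge0$, the chain stays between $Z_k$ and $Z_{k+1}$ on $[s^n_k,t^n]$.

We argue by induction, for even $k$, the odd case being symmetric. We apply Proposition \ref{p.step} to the loop $(Z_k,Z_{k+1})$. Condition (i) is trivial for $k=0$, and follows from the previous step otherwise. Condition (iii) holds because $\av{Z_{k+1}}=\max_{[t_k,t]}\ell$. If $t_k\le t_*$, condition (ii) follows from \eqref{e.between} with $s=t_*$. If $t_k>t_*$, every limit point of $\eta^n_{s^n_k}$ lies above $Z_k$ and has mean strain $\ell(t_k)=\av{Z_k}$. It is thus concentrated on the graph of $Z_k$, and (ii) holds again. This proves the claim.

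Letting $k\to\infty$, we see that every limit point of $\eta^n_{t^n}$ is concentrated on the graph of $Z(t)$. So it equals $\eta_t$.
\end{proof}

When the initial strains discretize a given configuration, the convergence is strong.

\begin{corollary}\label{c.rod}
In case (a) of Theorem \ref{t.main}, let $x_i(0)=y_0(ih)$ for some $y_0\in W^{1,\infty}(0,1)$, so that $\mu$ is the law of $y_0'$ under Lebesgue measure. Then the piecewise affine interpolants $y^n$ of the nodes converge in $C([0,T];W^{1,p}(0,1))$, for every $p<\infty$, to
\[
y(t,r)=y_0(0)+f_1(t)+\int_0^rZ(t,y_0'(\rho))\di\rho .
\]
\end{corollary}

\begin{proof}
Let $t^n\to t$, and let $F\colon\R\to\R$ be Lipschitz. The distance in $L^1(0,1)$ between $\partial_ry^n(t^n)$ and $Z(t,y_0')$ is at most
\[
\int|z-F(\omega)|\di\eta^n_{t^n}+\|F(\partial_ry^n(0))-F(y_0')\|_{L^1}+\|F-Z(t)\|_{L^1(\mu)} .
\]
This tends to $2\|F-Z(t)\|_{L^1(\mu)}$, which can be made arbitrarily small. We conclude by Theorem \ref{t.wp}(a) and Lemma \ref{l.bound}.
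\end{proof}

\subsection{Energy balance of the limit}

The energy of the loaded rod, measured from the initial state, is
\[
\mathcal E(t):=\int\big[a(Z(t))-a(\omega)-\phi(\omega)(Z(t)-\omega)\big]\di\mu .
\]

\begin{theorem}\label{t.energy}
In case (a) of Theorem \ref{t.main}, $\int_0^td_n\di r$ converges uniformly to a Lipschitz function $\mathcal D(t)$, and
\begin{equation}\label{e.balance}
\mathcal E(t)+\mathcal D(t)=\int_0^t\sigma\dot\ell\di r .
\end{equation}
If $\ell$ is nondecreasing on $[s,t]$, then
\begin{equation}\label{e.diss}
\mathcal D(t)-\mathcal D(s)=\int\!\!\int_{Z(s)}^{Z(t)}\Big(\max_{[Z(s),\zeta]}\phi-\phi(\zeta)\Big)\di\zeta\di\mu .
\end{equation}
The symmetric formula holds where $\ell$ is nonincreasing.
\end{theorem}

\begin{proof}
By \eqref{e.stress} and Theorem \ref{t.main}, $v_1$ and $v_n$ converge to $\sigma$ in $L^2(0,T)$. Integrating \eqref{e.entropy} with $g=\id$ gives the uniform convergence and \eqref{e.balance}. By Theorem \ref{t.wp}(a), $\mathcal E$ is Lipschitz, and hence so is $\mathcal D$.

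For \eqref{e.diss}, put $m_\omega(\zeta):=\max_{[Z(s),\zeta]}\phi_\omega$. This function is nondecreasing, and $m_\omega(Z(r))=\sigma(r)$ for $r\in[s,t]$ by Theorem \ref{t.wp}(b). For $r<r'$ in $[s,t]$ we thus have
\[
\sigma(r)\big(\ell(r')-\ell(r)\big)\le\int\!\!\int_{Z(r)}^{Z(r')}m_\omega\di\zeta\di\mu\le\sigma(r')\big(\ell(r')-\ell(r)\big).
\]
Summing over finer and finer partitions gives $\int_s^t\sigma\dot\ell\di r=\int\!\int_{Z(s)}^{Z(t)}m_\omega\di\zeta\di\mu$. It remains to subtract $\mathcal E(t)-\mathcal E(s)=\int\!\int_{Z(s)}^{Z(t)}\phi_\omega\di\zeta\di\mu$.
\end{proof}

\section{Learning from displacements and data-driven evolutions}

\subsection{A variational problem without force data}

We observe the strains $z_i(t)$ of one chain, driven by the unknown $\phi$. No force is measured. We assume case (a) of Theorem \ref{t.main} with $\phi^n=\phi$, and in addition:
\begin{itemize}
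\item[(L)] $\supp\mu$ is an interval $S=[\alpha_0,\alpha_1]$ that contains all the $\omega_i$, the function $\phi$ is strictly increasing on $S$, and $\ell$ is not constant on $[0,T]$.
\end{itemize}
The motion does not change if $(\phi,\eps,\tau)$ is replaced by $(c\phi+b,c\eps,c\tau)$ with $c>0$. We therefore normalize $\phi(\alpha_0)=0$ and $\phi(\alpha_1)=1$.

Fix a compact interval $I$ that contains all observed strains. Let $\mathcal A$ be the set of $\Lambda_0$-Lipschitz functions $\psi\colon I\to\R$ with $\psi(\alpha_0)=0$ and $\psi(\alpha_1)=1$, where $\Lambda_0\ge1$ is so large that $\phi|_I\in\mathcal A$. We extend the elements of $\mathcal A$ continuously to $\R$ with slope $1$.

A configuration is an equilibrium for $\psi$, under the load that balances the initial state, exactly when $\psi(z_i)-\psi(\omega_i)$ does not depend on $i$. This suggests the following version of the functional of \cite{AFH}:
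\[
\J_n(\psi):=\int_0^T\min_{c\in\R}\ h\sum_{i=1}^n\big|\psi(z_i(t))-\psi(\omega_i)-c\big|^2\di t .
\]
Choose $\gamma_n>0$ with $\gamma_n\to0$ and $(\eps_n+\tau_n)/\gamma_n\to0$, and let
\begin{equation}\label{e.est}
\hat\phi^n:=\operatorname*{arg\,min}_{\psi\in\mathcal A}\Big\{\J_n(\psi)+\gamma_n\int_I|\psi'|^2\Big\}.
\end{equation}
The minimizer exists and is unique, by compactness and strict convexity. By \eqref{e.stress},
\begin{equation}\label{e.Jsmall}
\J_n(\phi)\le C(\eps_n+\tau_n)=o(\gamma_n),\qquad\J_n(\hat\phi^n)\to0 .
\end{equation}

\subsection{Identification of the energy}

Let $V_t:=\supp(Z(t)_\#\mu)$, and let $V$ be the closure of $\bigcup_{t\in[0,T]}V_t$. This set of visited strains is typically disconnected, since the springs jump over the unstable branches of $\phi$. Prediction requires both the correct relative heights of the visited branches and the absence of artificial barriers between them.

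\begin{theorem}\label{t.learn}
The estimators $\hat\phi^n$ converge to $\phi$ uniformly on $V$. Moreover, every uniform limit point $\psi$ of $\hat\phi^n$ satisfies
\begin{equation}\label{e.gap}
\min_{\overline O}\phi\le\psi\le\max_{\overline O}\phi\qquad\text{on each connected component $O$ of }I\setminus V .
\end{equation}
\end{theorem}

\begin{proof}
Since $\mathcal A$ is compact, we may assume that $\hat\phi^n\to\psi$ uniformly. By \eqref{e.Jsmall} and Theorem \ref{t.main}, the variance of $\psi(Z(t))-\psi(\omega)$ under $\mu$ vanishes for a.e.\ $t$, and by continuity for all $t$. So there is a continuous function $c$ with
\begin{equation}\label{e.func}
\psi(Z(t,\omega))-\psi(\omega)=c(t)\qquad\text{for all }t\in[0,T]\text{ and a.e. }\omega .
\end{equation}

\emph{Step 1: $\psi=\phi$ on $S$.} The stress is not identically zero. Otherwise \eqref{e.barrier} and the strict monotonicity of $\phi$ on $S$ would give $Z(t)=\id$, and $\ell$ would be constant. For small $\delta>0$ let $t_\delta$ be the first time at which $|\sigma|=\delta$. If $\delta<\phi(\omega)<1-\delta$, then $\phi_\omega(\alpha_0)<-\delta$ and $\phi_\omega(\alpha_1)>\delta$. By \eqref{e.barrier}, $Z(t_\delta,\omega)\in S$ for a.e.\ such $\omega$.

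Put $F:=\psi\circ(\phi|_S)^{-1}$. Since $F$ is continuous and $\phi_\#\mu$ has support $[0,1]$, \eqref{e.func} gives
\[
F(p+\sigma(t_\delta))-F(p)=c(t_\delta)\qquad\text{for all }p\in(\delta,1-\delta).
\]
Dividing by $\sigma(t_\delta)$ and letting $\delta\to0$, we find that the distribution $F'$ is constant. By the normalization, $F(p)=p$.

\emph{Step 2: $\psi=\phi$ on $V$.} By Step 1 and \eqref{e.func}, the function $\psi-\phi$ equals $c(t)-\sigma(t)$ on $V_t$. Moreover $\phi(V_t)=[\sigma(t),\sigma(t)+1]$, so $V_t\subset I$ has Lebesgue measure at least $1/\Lambda_0$. Different values of $c-\sigma$ correspond to disjoint sets $V_t$. Hence $c-\sigma$ takes only finitely many values. It is continuous and vanishes at $t=0$, so it vanishes identically.

\emph{Step 3: the gaps.} We prove the upper bound in \eqref{e.gap}; the lower one is symmetric. Let $M:=\max_{\overline O}\phi$ and $\delta>0$. At least one endpoint of $O$ lies in $V$, and at such endpoints $\hat\phi^n<M+\delta$ for large $n$. So the function $\tilde\phi^n$, equal to $\min\{\hat\phi^n,M+\delta\}$ on $O$ and to $\hat\phi^n$ on $I\setminus O$, belongs to $\mathcal A$.

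Let $c_n(t)$ be the optimal constant in $\J_n(\hat\phi^n)$. By Step 2 and Theorem \ref{t.main},
\[
c_n(t)-\bar q(t)=\int\big[(\hat\phi^n-\phi)(z)-(\hat\phi^n-\phi)(\omega)\big]\di\eta^n_t\longrightarrow0
\]
uniformly in $t$. Hence, uniformly in $i$ and $t$,
\[
\theta_i:=\hat\phi^n(\omega_i)+c_n=\phi(z_i)-(q_i-\bar q)+o(1).
\]
If $z_i\in O$ and $|q_i-\bar q|\le\delta/2$, then $\theta_i\le M+\delta$ for large $n$, and so $|\tilde\phi^n(z_i)-\theta_i|\le|\hat\phi^n(z_i)-\theta_i|$. The pairs $(t,i)$ with $|q_i-\bar q|>\delta/2$ have measure at most $4\delta^{-2}\J_n(\phi)$, and all residuals are bounded. Using $c_n$ as a competitor in $\J_n(\tilde\phi^n)$, we get
\[
\J_n(\tilde\phi^n)\le\J_n(\hat\phi^n)+C\delta^{-2}\J_n(\phi).
\]
The minimality of $\hat\phi^n$ and \eqref{e.Jsmall} now give
\[
\int_O\Big|\big((\hat\phi^n-M-\delta)^+\big)'\Big|^2\le C\delta^{-2}\,\frac{\J_n(\phi)}{\gamma_n}\longrightarrow0 .
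\]
The function $(\hat\phi^n-M-\delta)^+$ vanishes at an endpoint of $O$, so it tends to zero uniformly on $O$. Thus $\psi\le M+\delta$ on $O$ for every $\delta>0$.
\end{proof}

\subsection{Prediction of new evolutions}

Consider a new experiment, with initial law $\tilde\mu$ satisfying (A3) and new $C^1$ boundary displacements. Let $\tilde Z$ be its hysteretic evolution for the true $\phi$ on $[-1,T]$, with $\tilde Z(-1)$ saturated and $\tilde Z(0)=\id$. If $\id$ is saturated, $\tilde Z$ can be taken constant on $[-1,0]$.

\begin{corollary}\label{c.pred}
Assume that $\tilde Z(t)$ takes values in $V$ for every $t\in[-1,T]$. Simulate the new experiment by \eqref{e.chain} with $\hat\phi^n$ in place of $\phi$, using any diverging numbers of springs, any viscosities satisfying (B2), and initial strains satisfying (B3) for $\tilde\mu$. Then the empirical measures of the simulations converge to $(\id,\tilde Z(t))_\#\tilde\mu$ in $W_1$, uniformly on $[0,T]$.
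\end{corollary}

\begin{proof}
It suffices to argue along a subsequence on which $\hat\phi^n\to\psi$ uniformly on $\R$. The function $\psi$ satisfies (A1) and (A2), and (B1) holds. Since $\tilde\mu$ is concentrated on $V$, we have $\psi_\#\tilde\mu=\phi_\#\tilde\mu$, so (A3) holds for $\psi$.

By Theorem \ref{t.learn}, each $\tilde Z(t)$ is an equilibrium for $\psi$ with unchanged stress. By \eqref{e.gap}, for all $\alpha\le\beta$ in $V$,
\[
\psi([\alpha,\beta])\subset\phi([\alpha,\beta]),\qquad\sup_{(-\infty,\beta]}\psi\le\sup_{(-\infty,\beta]}\phi .
\]
So \eqref{e.barrier} holds for $\psi$, and $\tilde Z(-1)$ is saturated for $\psi$. Hence $\tilde\mu$ is accessible for $\psi$, with the same evolution $\tilde Z$. Theorem \ref{t.main}(a), applied with $\phi^n=\hat\phi^n$, concludes the proof.
\end{proof}

\begin{remark}
For the double well of Remark \ref{r.acc}, one experiment is enough for all accessible experiments in a given range. Indeed, let $S\subset(-\infty,\alpha)$ and let $\rho$ be large. A compression, a stretch and a second compression of sufficient amplitude give $V\supset[-\rho,\alpha]\cup[\beta,\rho]$. On the other hand, the equilibria $Z_k$ of \eqref{e.nested} never take values in $(\alpha,\beta)$, and neither do their limits. So Corollary \ref{c.pred} applies to every evolution from saturation with strains in $[-\rho,\rho]$.
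\end{remark}

\section{A two-phase rod outside the accessible class}\label{s.ex}

We show that stability of each spring cannot replace accessibility. Let
\[
\phi(z):=\begin{cases}z+1,&z\le0,\\1-z,&0\le z\le1,\\z-1,&z\ge1,\end{cases}\qquad\delta:=\frac1{100}.
\]
Let $\mu$ be the uniform law on $[-2\delta,-\delta]\cup[1+\delta,1+2\delta]$, and draw the $\omega_i$ independently from $\mu$. Every spring starts at a point where $a''=1$. Take $f_1=0$, $f_2(t)=t$ and $T=1+2\delta$, and define $\sigma(t)\in[0,2\delta]$ by $\sigma+(\sigma-\delta)^+/\delta=t$. Then
\[
Z(t,\omega):=\omega+\sigma(t)+2\cdot\mathbf 1_{\{\omega<0<\omega+\sigma(t)\}}
\]
is a hysteretic evolution with length $\ell$. As before, let $\eta_t:=(\id,Z(t))_\#\mu$.

\begin{proposition}\label{p.counter}
Almost surely, the following holds for all viscosities satisfying (B2):
\begin{itemize}
\item[(a)] if $\eps_n=0$, then $\eta^n_t\to\eta_t$ uniformly on $[0,T]$;
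\item[(b)] if $\tau_n=0$, then no subsequence of $\eta^n_t$ converges to $\eta_t$ uniformly on $[0,T]$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Subtract $3$ from all positive $\omega_i$. The new initial state is saturated, and its evolution has the same stress $\sigma$. By Theorem \ref{t.main}, the common value $v=\bar q+\tau\dot\ell$ of the $v_i$ converges uniformly to $\sigma$. While their strain is negative, the shifted springs solve $\tau\dot z_i=v-(z_i-\omega_i)$. So for large $n$ they satisfy $-\delta<z_i-\omega_i<3\delta$ at all times. Adding $3$ back places them in $(1,\infty)$, where they obey the same equation. This produces the solution of the original chain and proves (a).

(b) Suppose that a subsequence converges. Use \eqref{e.entropy} with $g:=(\,\cdot-2\delta)^+$, and let $w_i:=g(q_i)$. We have $G(\omega,Z(T,\omega))=0$, and $g(v_n)\to0$ in $L^2(0,T)$ by \eqref{e.stress}. In the fast time $s:=t/(\eps h^2)$ we therefore have
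\[
h\sum_{i=1}^{n-1}\int|w_{i+1}-w_i|^2\di s\to0,\qquad z_i'=q_{i-1}-2q_i+q_{i+1}\quad(1<i<n).
\]
Asymptotically, one quarter of the indices satisfy $\omega_i<0<\omega_{i+1}$. All but $o(n)$ of these have $z_i(T)>1$. So we can choose such an index $i=i(n)\in[3,n-3]$ with
\[
\sum_{j=i-1}^{i+1}\int|w_{j+1}-w_j|^2\di s\to0 .
\]

Let $s_1$ be the first time at which $z_i=1$. On $[0,s_1]$ we have $q_i\le2\delta$, that is, $w_i=0$. Hence $\int_0^{s_1}w_j^2\di s\to0$ for $j\in\{i-1,i+1,i+2\}$. These $w_j$ vanish at $s=0$ and are uniformly Lipschitz in $s$ by Lemma \ref{l.bound}. So for large $n$ they are at most $\delta$ on $[0,s_1]$, which means $q_j\le3\delta$ there. In particular $\phi(z_{i+1})\le5\delta$ on $[0,s_1]$. By continuity, $|z_{i+1}-1|\le5\delta$ and $q_{i+1}\ge-2\delta$ on this interval.

Let $s_0$ be the last time before $s_1$ at which $z_i=1/2$. On $[s_0,s_1]$ we have $q_i\le-1/2+2\delta$, and therefore
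\[
(z_i+3z_{i+1})'\le(6\delta-2q_i)+3(q_i+7\delta)\le-\tfrac12+29\delta<0 .
\]
But $z_i+3z_{i+1}$ increases by at least $\frac12-30\delta>0$ from $s_0$ to $s_1$, a contradiction.
\end{proof}

Thus, outside the accessible class, the quasi-static response of the rod need not be determined by its energy and its loading. We do not identify the limit in case (b).

\begin{remark}
Atoms cannot be allowed in (A3) either. Take the same $\phi$ and the same boundary displacements, with $\eps_n=0$ and $\omega_i=-1/2$ for all $i$. The chain remains homogeneous, and its stress $\phi(\ell(t))-1/2$ decreases for $t>1/2$. Now approximate $\delta_{-1/2}$ by uniform laws on small intervals. For each of them the limit stress is nondecreasing, by Theorem \ref{t.wp}(b). A diagonal sequence then satisfies (B3) with $\mu=\delta_{-1/2}$ and does not converge to the homogeneous solution. The randomness of the initial equilibria, used in \cite{AFH} to generate data, is therefore also what selects the continuum evolution.
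\end{remark}

\end{document}
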